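# LINEAR THRESHOLD UNITS THAT ARE ALLOWED A FEW ERRORS: COUNTING, CAPACITY AND GENERALIZATION FOR GAUSSIAN PATTERNS

Claude

*Autonomous unpublished manuscript*

Key Words: Linear Threshold Units, Function Counting, Separating Capacity, Random Cones

### ABSTRACT

Cover counted the linearly separable dichotomies of $N$ patterns in $d$-space and posed the problem of counting those separable with $r$ or fewer errors. We solve this problem asymptotically for independent standard Gaussian patterns when $N/d\to\beta\in(2,\infty)$ and $r=o(d)$. With high probability, allowing $r$ errors multiplies the count by $(d/r)^{(\gamma+o(1))r}$, where $\gamma=1-(\beta-1)^{-2}$. For fixed $r$ we find the expected count to within a factor $1+o(1)$. The separating capacity with $1\le r=o(d)$ errors is $2d+(4+o(1))\,r\ln(d/r)$. We also show that Cover's probability of ambiguous generalization is the mean of a nondegenerate limit law, which we determine. All three results come from one theorem, which shows that the margin of a random system of linear inequalities decides which small sets of them can be made tight.

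## I INTRODUCTION AND SUMMARY

Let $x_1,\dots,x_N$ be patterns in $R^d$. A dichotomy $y\in\{\pm1\}^N$ is *separable with $r$ errors* if some weight vector $w$ satisfies $y_i\,w\cdot x_i>0$ for all but at most $r$ indices $i$. Write $C^{(r)}_{N,d}$ for the number of such dichotomies. When $r=0$, every pattern set in general position gives

$$C_{N,d}=2\sum_{i=0}^{d-1}\binom{N-1}{i}.\tag{1}$$

Cover [1] derived from Eq. (1) the separating capacity $2d$ and the probability that a new pattern is classified ambiguously. The first two problems he left for later work were to study the inequality constraints on $w$ and to determine $C^{(r)}_{N,d}$.

For $r\ge1$ the count depends on the positions of the patterns, so a model is needed. **Throughout, the patterns are independent standard Gaussian vectors.** Separability depends only on directions, so the counts are the same for uniform points on the sphere. Put

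$$\rho=\frac d{N-d},\qquad \gamma=1-\rho^2,\qquad T=r\ln\frac dr .\tag{2}$$

Section III treats the constraints on $w$. Up to a small relative error, a small set of constraints can be made tight exactly when the sum of their squared slacks at the maximum-margin solution is below an explicit multiple of the margin.

Section IV solves the counting problem for $N/d\to\beta\in(2,\infty)$. For $1\le r=o(d)$ the count is $C_{N,d}\,e^{(\gamma+o(1))T}$ with high probability. For fixed $r\ge1$,

$$E\,C^{(r)}_{N,d}\sim C_{N,d}\;\frac{\Gamma(1+r\rho^2)}{r!\,\rho^{2r}}\left(\frac{d}{\sqrt{\pi\ln d}}\right)^{\gamma r}.\tag{3}$$

Section V shows that, near capacity, $r=o(d)$ errors are worth $(2+o(1))T$ additional weights. Slightly above capacity, one convex program selects an asymptotically smallest set of patterns to give up.

Section VI returns to generalization. The probability of ambiguity has limiting mean $1/(\beta-1)$, but it does not concentrate. We find its limiting distribution over the separable dichotomies, and that of the number of patterns which bound the solution cone.

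We do not determine the count for $r$ proportional to $d$, and we prove nothing about other pattern distributions, such as binary ones.

## II SEPARATION THEOREMS

The starting point is the theorem of Schläfli, in the form given by Cover [1].

*Theorem 1.* A set of $N$ vectors in general position in $R^n$ has $C_{N,n}$ separable dichotomies. If the weight vector is confined to a generic subspace of codimension $k$, the number is $C_{N,n-k}$.

Write $P_{N,d}=2^{-N}C_{N,d}$ and $P^{(r)}_{N,d}=2^{-N}EC^{(r)}_{N,d}$. Equation (1) gives $2^N-C_{N,n}=C_{N,N-n}$. If $N/d\to\beta>2$ and $|k|=o(d)$, comparison with a geometric series gives

$$C_{N,d}\sim 2\binom Nd\frac\rho\gamma,\qquad C_{N,d+k}=C_{N,d}\,(\rho+o(1))^{-k}.\tag{4}$$

Changing at most $r$ labels in each separable dichotomy gives $C^{(r)}_{N,d}\le C_{N,d}\sum_{i\le r}\binom Ni$. Union bounds of this kind were used by Venkatesh and Psaltis [2] and, in dual form, by Donoho and Tanner [3]. They give exponent $1$ in place of $\gamma$, and capacity at most $2d+O(\sqrt{dT})$. Extremal configurations for the count are studied, also in dual form, in [4].

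Gardner and Derrida [5] predicted the capacity for $r$ proportional to $d$ by a replica-symmetric calculation. Their solution is unstable [6], but Stojnic [7] proved that it is an upper bound. Its expansion at small $r/d$ has the coefficient $4$ found in Section V. Our contributions there are the matching lower bound and the treatment of every $r=o(d)$.

Cover and Efron [8] computed the expected face numbers of the solution cone. Hug and Schneider [9] obtained second moments, and Godland, Kabluchko and Thäle [10] found high-dimensional limits of expectations. We know of no earlier determination of the exponent $\gamma$ or of the limit law in Section VI.

Let $Z$ be an $N\times n$ matrix with rows $z_1,\dots,z_N$, called the *old rows*. Its solution cone is
$$K=\{u:z_i\cdot u\ge0,\ i\le N\}.$$
We also use independent standard Gaussian *new rows* $z_{N+1},z_{N+2},\dots$, which impose no inequalities.

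*Definition.* A set $I$ of indices, old or new, is *attainable* if some nonzero $u\in K$ has $z_i\cdot u=0$ for all $i\in I$.

*Lemma 1.* Let $X$ be $N\times d$ and $Z$ be $N\times(N-d)$, with column spaces that are orthogonal complements. Let $I$ be a set of old indices. There is a $w$ with $x_i\cdot w>0$ for all $i\notin I$ if and only if $I$ is unattainable for $Z$.

*Proof:* By Gordan's alternative, no such $w$ exists exactly when some nonzero $v\ge0$ vanishes on $I$ and has $X^{\mathsf T}v=0$. The last condition means $v=Zu$. ∎

We need one further result, due to Amelunxen, Lotz, McCoy and Tropp [11, Theorem I]. Its first half goes back to Gordon [12]. Here $g$ is a standard Gaussian vector, and a subspace *meets* a cone if they share a nonzero point.

*Theorem 2.* Let $\mathcal C\subset R^M$ be a closed convex cone, let $D=E\,\mathrm{dist}^2(g,\mathcal C)$, and let $L$ be a uniformly random subspace of dimension $p$. If $D\ge p+x$ with $x>0$, then $L$ meets $\mathcal C$ with probability at most $4e^{-cx^2/M}$. If $D\le p-x$, then $L$ misses $\mathcal C$ with at most this probability. The constant $c>0$ is absolute.

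We shall apply this when $\mathcal C$ lies in a hyperplane, both are random, and $L$ is conditionally uniform in that hyperplane. Passing to the hyperplane changes $D$ by $1$. The Gaussian Poincaré inequality bounds the variance of $\mathrm{dist}^2(g,\mathcal C)$ by $4M$, so $D$ is within $2\sqrt M$ of a median. Consequently, if $x\ge8\sqrt M$ and the event $\mathcal E$ depends only on the data defining the cone and the hyperplane, then

$$\begin{aligned}
P(\mathcal E,\ L\text{ meets }\mathcal C)&\le2P(\mathcal E,\ \mathrm{dist}^2(g,\mathcal C)<p+x)+4e^{-cx^2/M},\\
P(\mathcal E,\ L\text{ misses }\mathcal C)&\le2P(\mathcal E,\ \mathrm{dist}^2(g,\mathcal C)>p-x)+4e^{-cx^2/M}.
\end{aligned}\tag{5}$$

## III THE CONSTRAINTS ON THE WEIGHT VECTOR

In this section $Z$ is a standard Gaussian $N\times n$ matrix, $m=N-n$, and $N$ is large. The ratio $n/N$ stays in a compact subset of $(0,1)$. The positive constants $c,C,\delta$ may depend on that subset, and $\delta$ is taken small. Put $b=\sqrt{2/\pi}$. A *half-normal* variable is the absolute value of a standard normal one, and $Q(x)$ is the probability that it exceeds $x$.

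Suppose $K\ne\{0\}$. The *margin*
$$\kappa=\max_{|u|=1}\ \min_{i\le N}z_i\cdot u$$
is then almost surely positive, with a unique maximizer $u_0$. The *height* of a row is $h_i=z_i\cdot u_0$. The *support* is $S=\{i\le N:h_i=\kappa\}$, and we write $|S|=s=n-j$. Define

$$\theta=\frac{bn^2}{m}\,\kappa,\qquad H_I=\frac12\sum_{i\in I}h_i^2 .\tag{6}$$

Put $\theta=0$ if $K=\{0\}$. We shall show that $I$ is attainable essentially when $H_I<\theta$.

The first step is to decompose according to the support. Bürgisser, Cucker and Lotz [13] used this device to find the law of the margin for points on the sphere. We also need the conditional law of the rows.

*Lemma 2.* For $0\le j<n$ and $\kappa>0$, the joint density of $(j,\kappa)$ is

$$2^{1-N}\binom Ns\,E[\Lambda_s^{\,j+1}]\,\frac{\kappa^j}{j!}\,e^{-s\kappa^2/2}\,Q(\kappa)^{N-s},\tag{7}$$

where $\Lambda_s$ is a sum of $s$ independent half-normals. Given $S,\kappa,u_0$, the rows can be generated as follows.

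(i) Choose $\lambda\in R_+^S$ with density proportional to $(\sum\lambda_i)^{j+1}$ relative to independent half-normals.

(ii) The components of the support rows perpendicular to $u_0$ form a standard Gaussian element of $\lambda^\perp\otimes R^{n-1}$, reweighted by the product of its $s-1$ nonzero squared singular values.

(iii) The other rows are independent of these and of each other. They are standard Gaussian, except that the old ones are conditioned to have height above $\kappa$.

*Proof:* The point $\kappa u_0$ is the point of the convex hull of the old rows nearest the origin. Fix a set $S$ of $s\le n$ indices, and for the moment let $\kappa u_0$ denote the point of the affine hull of its rows nearest the origin. Almost surely, $S$ is the support exactly when this point has positive barycentric coordinates and all other old heights exceed $\kappa$. The second condition has conditional probability $(Q(\kappa)/2)^{N-s}$ and yields (iii).

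Multiply the rows in $S$ by an orthogonal $s\times s$ matrix whose first row is constant and positive. This produces a standard Gaussian row $\bar z$ and an independent standard Gaussian $(s-1)\times n$ matrix $Z'$. The affine hull is $\bar z/\sqrt s$ plus the row space of $Z'$. Thus

$$\bar z=Z'^{\mathsf T}a+\sqrt s\,\kappa u_0 .$$

Here $\sqrt s\,\kappa$ has the law $\chi_{j+1}$ and is independent of $(Z',a,u_0)$. Given $Z'$, the vector $a$ is centered Gaussian with inverse covariance $W=Z'Z'^{\mathsf T}$.

Given $u_0$, regard $Z'$ as an $(s-1)\times(n-1)$ matrix. Its law is invariant under rotations on the right, and $W$ is Wishart with $n$ degrees of freedom. Its density is therefore proportional to $(\det W)^{1/2}e^{-\mathrm{tr}\,W/2}$. The joint density of $(Z',a)$ is proportional to

$$\det W\,\exp\{-\tfrac12(\mathrm{tr}\,W+|Z'^{\mathsf T}a|^2)\}.$$

In the rotated coordinates, the barycentric vector is a positive multiple of $(1,-a)$. In a suitable orthonormal basis of $(1,-a)^\perp$, the perpendicular components of the rows form the matrix $\tilde G=(\mathrm{Id}+aa^{\mathsf T})^{1/2}Z'$. The change of variables from $Z'$ to $\tilde G$ turns the density into

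$$(1+|a|^2)^{-(n+1)/2}\,\det(\tilde G\tilde G^{\mathsf T})\,e^{-\mathrm{tr}\,\tilde G\tilde G^{\mathsf T}/2}.$$

This proves (ii). It also shows that $a$ is distributed as a standard Gaussian vector divided by an independent $\chi_{j+2}$. Undoing the rotation, the barycentric vector is a positive multiple of a vector $\lambda$ with density proportional to $(\sum\lambda_i)_+^{j+1}e^{-|\lambda|^2/2}$. This proves (i), and for a standard normal $g$ it gives

$$P(\lambda>0)=\frac{2^{-s}E\Lambda_s^{j+1}}{s^{(j+1)/2}\,Eg_+^{j+1}}.$$

Multiply by the density of $\kappa$, by $(Q(\kappa)/2)^{N-s}$, and by $\binom Ns$. The duplication formula gives $Eg_+^{j+1}\int_0^\infty x^je^{-x^2/2}dx=j!/2$, and Eq. (7) follows. ∎

*Lemma 3.* For $0<\theta\le\delta N$, the density of $\theta$ is

$$f(\theta)=2^{1-N}\binom Nn\frac mn\exp\left\{\Big(1-\frac{m^2}{n^2}\Big)\theta+O\Big(\frac{(\theta+\ln N)^2}N\Big)\right\}.\tag{8}$$

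In the same range, $P(j>J\mid\theta)\le Ce^{-J}$ whenever $J\ge e^3\theta$.

*Proof:* Jensen's inequality gives the left side of

$$(bs)^k\le E\Lambda_s^k\le(bs)^ke^{\pi k^2/(4s)}.\tag{9}$$

The right side follows from $x\le e^{x-1}$ and Gaussian concentration, since $\Lambda_s$ is a $\sqrt s$-Lipschitz function of a Gaussian vector.

In the variable $\theta$, Eq. (7) becomes

$$2^{1-N}\binom Nn\frac mn\,Q(\kappa)^m\,\frac{\theta^j}{j!}R_j,\qquad
R_j=\frac{\binom N{n-j}}{\binom Nn(n/m)^j}\cdot\frac{E\Lambda_{n-j}^{j+1}}{(bn)^{j+1}}\cdot e^{-s\kappa^2/2}Q(\kappa)^j .$$

Since $E\Lambda_{n-j}^{j+1}\le E\Lambda_n^{j+1}$, Eq. (9) gives $R_j\le e^{j+1}$ for all $j<n$. Hence
$$\sum_{j>J}\theta^jR_j/j!\le Ce^{-J}\qquad(J\ge e^3\theta).$$
For $j\le n/2$, Eq. (9) also gives $\ln R_j=O(((j+1)^2+\theta^2)/N)$. Splitting the sum at $e^3\theta+2\ln N$, we obtain

$$\sum_j\theta^jR_j/j!=\exp\{\theta+O((\theta+\ln N)^2/N)\}\ge\tfrac12 .$$

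Finally, $m\ln Q(\kappa)=-\theta m^2/n^2+O(\theta^2/N)$. Both assertions follow. ∎

*Theorem 3.* Let $1/\ln N\le t\le\delta N$ and $\varepsilon=(t/N)^{1/12}$. Fix a family of at most $e^{t/\varepsilon}$ nonempty sets of indices, old or new, each of size at most $t/\varepsilon$. Conditionally on $\theta$, the following hold with probability at least $1-Ce^{-t/\varepsilon}$.

(a) If $0<\theta\le t$, no set in the family with $H_I\ge(1+\varepsilon)t$ is attainable.

(b) If $\theta=t$, every set in the family with $H_I\le(1-\varepsilon)t$ is attainable.

*Proof:*

**Removing the weights.** Condition on $S$ and $u_0$. By Lemma 3 we may assume $j\le t/\varepsilon$. Introduce a reference law under which the $\lambda_i$ and the old heights outside $S$ are independent half-normals, and the determinant weight in Lemma 2(ii) is omitted.

The true law has a density with respect to the reference law, and this density is a product of three independent factors.

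- The factor for $\lambda$ has second moment at most $e^{C(j+1)}$, by Eq. (9).
- The determinant is a product of independent $\chi^2_l$ variables with $j<l<n$. Its normalized second moment is $\prod_l(1+2/l)\le n^2$.
- The factor for the heights is at most $Q(\kappa)^{-N}\le e^{Ct}$.

Now $t/\varepsilon\ge N^{1/13}$, and $\varepsilon$ is small when $\delta$ is. By the Cauchy–Schwarz inequality and a union bound, it suffices to show that each single set $I$ fails with reference probability at most $Ce^{-ct/\varepsilon^2}$.

**A subspace and a cone.** Let $M$ be the number of indices in $\{1,\dots,N\}\cup I$. Let $G$ be the $M\times(n-1)$ matrix of the components of these rows perpendicular to $u_0$. Given $\lambda$ and the heights, its column space $L$ is a uniformly random $(n-1)$-dimensional subspace of the hyperplane $\sum_S\lambda_iv_i=0$.

Let $\mathcal C$ consist of the vectors $v$ in this hyperplane for which some $\sigma\ge0$ satisfies

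$$v_i\ge-\sigma h_i\quad(i\le N),\qquad v_i=-\sigma h_i\quad(i\in I).\tag{10}$$

This is a polyhedral cone. Write $u=\sigma u_0+u'$ with $u'\perp u_0$, and put $v=Gu'$. The conditions for $u$ to attain $I$ are exactly those in Eq. (10). They force $\sigma\ge0$, as one sees by summing the inequalities on $S$ with weights $\lambda_i$. Since $I$ is nonempty, a nonzero solution has $u'\ne0$. Thus $I$ is attainable exactly when $L$ meets $\mathcal C$.

Put $I'=I\setminus S$ and $R=\{1,\dots,N\}\setminus(S\cup I)$. Note that $0\le H_I-H_{I'}\le|I|\kappa^2\le\varepsilon t/2$. Define

$$\tau=\Big(\frac m{3\pi t}\Big)^{1/3},\qquad\mu=\frac{n\tau}m,\qquad U=t\tau^2=\frac m{3\pi\tau}=\frac n{3\pi\mu}.$$

Then $\tau\asymp\varepsilon^{-4}$, $U\asymp N\varepsilon^4$ and $(\varepsilon U)^2/N\asymp t/\varepsilon^2$. By Eq. (5), it remains to prove that, outside an event of probability $Ce^{-ct/\varepsilon^2}$,

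$$\mathrm{dist}^2(g,\mathcal C)\ge n+\varepsilon U/2\ \text{ in case (a)},\qquad
\mathrm{dist}^2(g,\mathcal C)\le n-\varepsilon U\ \text{ in case (b)}.\tag{11}$$

**The sums involved.** Set

$$q_i=(g_i-\mu\lambda_i)_+\quad(i\in S),\qquad q_i=(-g_i-\tau h_i)_+\quad(i\in R).$$

Let $g_0$ be standard normal and $h$ an independent half-normal. Expanding the density of $xh$ at zero and using $E(g_0)_+^3=b$ gives

$$E(g_0-xh)_+^2=\frac2{3\pi x}+O(x^{-3}),\qquad E\,xh\,(g_0-xh)_+=\frac1{3\pi x}+O(x^{-3}).$$

Both random variables are bounded by $g_0^2$, so Bernstein's inequality applies to their sums. Also $j$ and $|I|$ are at most $N\varepsilon^{11}$. Fix a small constant $\eta$, and then take $\delta$ small. Outside an event of probability $Ce^{-ct/\varepsilon^2}$ we have

$$\begin{gathered}
\sum_Sq_i^2,\ \sum_{S\setminus I}q_i^2,\ \sum_Rq_i^2=(2\pm\eta\varepsilon)U,\qquad
\sum_{S\setminus I}\mu\lambda_iq_i,\ \sum_R\tau h_iq_i=(1\pm\eta\varepsilon)U,\\
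\sum_Sg_i^2=n\pm\eta\varepsilon U,\qquad\sum_{I'}g_i^2\le\eta^2\varepsilon^2U,\qquad\Lambda:=\sum_S\lambda_i=(1\pm\eta\varepsilon)bn,\\
\sum_R\big(-g_i-(1-3\eta\varepsilon)\tau h_i\big)_+^2\le(2+8\eta\varepsilon)U .
\end{gathered}\tag{12}$$

Assume Eq. (12) from now on. The implied constants below do not depend on $\eta$.

**Case (a).** Define a vector $p$ by

$$p_i=g_i-q_i\ \ (i\in S),\qquad p_i=-q_i\ \ (i\in R),\qquad p_i=\alpha h_i\ \ (i\in I'),$$

where $\alpha=(1+2\eta\varepsilon)t\tau/H_{I'}$. Let $v\in\mathcal C$ have parameter $\sigma$. Since $\theta\le t$, we have $\kappa\mu bn\le t\tau$. Using $\sum_S\lambda_iv_i=0$,

$$\sum_Sp_iv_i=-\sum_S(\mu\lambda_i-g_i)_+v_i\le\sigma\kappa\Big(\mu\Lambda+\sum_S|g_i|\Big)\le\sigma(1+2\eta\varepsilon)t\tau .$$

Similarly $\sum_Rp_iv_i\le\sigma(1+\eta\varepsilon)t\tau$, while $\sum_{I'}p_iv_i=-2\sigma(1+2\eta\varepsilon)t\tau$. Hence $p\cdot v\le0$ on $\mathcal C$, and so

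$$\begin{aligned}
\mathrm{dist}^2(g,\mathcal C)&\ge2g\cdot p-|p|^2\\
&=\sum_S(g_i^2-q_i^2)+\sum_R(q_i^2+2\tau h_iq_i)+2\alpha\sum_{I'}g_ih_i-2\alpha^2H_{I'}\\
&\ge n+2U\Big(1-\frac t{H_{I'}}\Big)-O(\eta\varepsilon U).
\end{aligned}$$

The cross term was bounded by the Cauchy–Schwarz inequality. Since $H_{I'}\ge(1+\varepsilon/2)t$, this gives the first half of Eq. (11) for small $\eta$.

**Case (b).** Now $\kappa\mu bn=t\tau$. Put

$$\sigma=\frac1{\kappa\Lambda}\sum_{S\setminus I}\lambda_iq_i=(1\pm3\eta\varepsilon)\tau .$$

Take $v_i=q_i-\sigma\kappa$ on $S\setminus I$, take $v_i=-\sigma h_i$ on $I$, and take $v_i=\max(g_i,-\sigma h_i)$ on $R$. The choice of $\sigma$ puts $v$ in the hyperplane, so $v\in\mathcal C$. Since $\sigma\kappa N=O(\varepsilon^4U)$,

$$\begin{aligned}
\sum_S(g_i-v_i)^2&=\sum_Sg_i^2-\sum_{S\setminus I}(q_i^2+2\mu\lambda_iq_i)+O(\sigma\kappa N)=n-4U+O(\eta\varepsilon U),\\
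\sum_R(g_i-v_i)^2&\le2U+O(\eta\varepsilon U),\\
\sum_{I'}(g_i-v_i)^2&\le\big(\eta\varepsilon\sqrt U+\sigma\sqrt{2H_{I'}}\big)^2\le2(1-\varepsilon)U+O(\eta\varepsilon U).
\end{aligned}$$

The total is at most $n-\varepsilon U$ for small $\eta$. This completes Eq. (11). ∎

## IV SEPARABILITY WITH ERRORS

In this section and the next, $d\to\infty$, $2d\le N=O(d)$ and $1\le r=o(d)$. Thus $r=o(T)$ and $\ln d\le T=o(d)$. We write $\omega(T)$ for a quantity whose ratio to $T$ tends to infinity.

Let $X$ be the pattern matrix. Draw $Z$ from the law of a standard Gaussian $N\times(N-d)$ matrix conditioned on its column space being the orthogonal complement of that of $X$. Unconditionally, $Z$ is standard Gaussian.

For a dichotomy $y$, multiply row $i$ of both matrices by $y_i$. This preserves their joint law. Apply Section III to the signed matrix $Z$, with $n=N-d$ and $m=d$, to define $\theta=\theta(y)$. By Lemma 1:

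- $y$ is separable exactly when $\theta=0$;
- $y$ is separable with $r$ errors exactly when some set of $r$ old indices is unattainable.

We first dispose of large margins. Put $\theta^*=N(T/N)^{1/4}$, so that $\theta^*=o(N)$.

*Lemma 4.* Let $I$ be a fixed set of $k=O(T)$ indices, all old or all new. Then

$$P(I\text{ unattainable},\ \theta>\theta^*)\le P_{N,d}\,e^{-c\sqrt{NT}} .$$

*Proof:* Let $B$ be a standard Gaussian $M\times p$ matrix with $N/2\le M\le N$ and $M\ge3p/2$. For a large constant $A$ and a small constant $a$, with probability at least $1-8^{-N}$,

$$\|B\|\le A\sqrt N\qquad\text{and}\qquad\|Bw\|_1\ge aN\ \text{ for all unit }w .\tag{13}$$

The norm bound is standard. For the second bound, take a net of mesh $a/A$ with at most $(3A/a)^p$ points. At each point, $\|Bw\|_1\le2aN$ has probability at most $(Ca)^M$, and a union bound suffices.

Since $P_{N,d}\ge2^{-N}$, we may assume Eq. (13) for the pattern matrices below, and also $\|Z\|\le A\sqrt N$. Put $v=Zu_0$. Its entries are at least $\kappa$, and $\kappa\ge c(T/N)^{1/4}$ when $\theta>\theta^*$.

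Suppose the indices are old. Then $I$ is unattainable exactly when the patterns outside $I$ are separable. This has probability $P_{N-k,d}\le2^kP_{N,d}$. Let $w$ be their maximum-margin unit separator and let $\xi=Xw$. Then

$$0=\xi\cdot v\ge\kappa aN-|\xi_I|A\sqrt N ,$$

so $|\xi_I|^2\ge c\sqrt{NT}$. Given the patterns outside $I$, the variable $|\xi_I|^2$ is $\chi^2_k$. Since $k=o(\sqrt{NT})$, the result follows.

Suppose the indices are new. The space $L'=\{Zu:z_i\cdot u=0,\ i\in I\}$ and the column space of $Z$ form a uniformly random flag. We can therefore adjoin $k$ columns $X'$ to $X$ so that $[X\ X']$ is standard Gaussian with column space $L'^\perp$. By Gordan's alternative, $I$ is unattainable exactly when the enlarged patterns are separable. This has probability $P_{N,d+k}\le C^kP_{N,d}$.

Given that event, the maximum-margin unit separator $(w,w')$ is uniform on the sphere, by rotation invariance. Moreover

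$$\kappa aN\le(Xw+X'w')\cdot v=(X'w')\cdot v\le A^2N|w'| .$$

Hence $|w'|^2\ge c\sqrt{T/N}$, which has conditional probability at most $e^{-c\sqrt{NT}}$. ∎

There are $\binom Nr=e^{T+o(T)}$ sets of $r$ old indices. By Lemma 4, margins above $\theta^*$ are therefore negligible even after summing over these sets. Let $\varphi(\theta)$ be the conditional probability of separability with $r$ errors. Then

$$P^{(r)}_{N,d}=(1+o(1))P_{N,d}+\int_0^{\theta^*}f(\theta)\varphi(\theta)\,d\theta .\tag{14}$$

*Lemma 5.* Fix $\eta,\nu\in(0,1)$. The following hold uniformly for $0<\theta\le\theta^*$.

(a) If $\theta\le(1-\eta)T$, the $r$ old indices of greatest height form an unattainable set with conditional probability $1-e^{-\omega(T)}$.

(b) If $\theta\ge\eta T$, then $\varphi(\theta)\le e^{T-\nu\theta+o(T)}$.

*Proof:* At least $d$ old heights lie outside the support. Independently, each satisfies $h_i^2/2\ge(1-\eta/2)\ln(d/r)$ with probability at least $(r/d)^{1-\eta/4}$. By Chernoff's bound, fewer than $r$ do so with probability at most
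$$\exp\{-r(d/r)^{\eta/4}/8\}=e^{-\omega(T)}.$$
Theorem 3(a), with $t=(1-\eta)T$ and the family of all $r$-sets, proves (a).

For fixed $\nu'\in(\nu,1)$, each old height has $Ee^{\nu'h_i^2/2}\le C$, and the heights are independent given $S$ and $\kappa$. Thus

$$P\Big(\max_{|I|=r}H_I\ge x\ \Big|\ \theta\Big)\le\binom NrC^re^{-\nu'x}=e^{T-\nu'x+o(T)}.\tag{15}$$

Theorem 3(b) with $t=\theta$ proves (b). ∎

*Theorem 4.* Let the patterns be independent standard Gaussian vectors, and let $N/d\to\beta\in(2,\infty)$.

(a) For each fixed $r\ge1$, Eq. (3) holds.

(b) If $1\le r=o(d)$, then

$$\frac1{r\ln(d/r)}\,\ln\frac{C^{(r)}_{N,d}}{C_{N,d}}\ \longrightarrow\ 1-\frac1{(\beta-1)^2}\tag{16}$$

in probability. The same limit holds with $EC^{(r)}_{N,d}$ in place of $C^{(r)}_{N,d}$.

*Proof:* Equations (4) and (8) give, for $0<\theta\le\theta^*$,

$$f(\theta)=(1+o(1))\,P_{N,d}\,\gamma\exp\{\gamma\theta+O(\theta^2/N)\}.\tag{17}$$

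**Part (a).** Use Lemma 5(b) with $\nu$ between $\lim\gamma$ and $1$. For a large constant $B$, the part of the integral in Eq. (14) outside $[1,B\ln N]$ is $O(P_{N,d})$. On that interval, Theorem 3 applies to all $r$-sets with $\varepsilon\theta=o(1)$. Its failure probability is smaller than every power of $1/N$.

Let $\Theta_M$ be half the sum of the $r$ largest squares among $M$ independent standard normals. The $d+j$ heights outside the support can be obtained by discarding the values below $\kappa$ from a sequence of half-normals. Here $\kappa=O(N^{-1}\ln N)$. By Lemma 3 and Chernoff's bound, between $d$ and $d'=d+\lceil\sqrt N\rceil$ terms of the sequence are used, except with probability $Ce^{-c\sqrt N}$. Up to errors smaller than every power of $1/N$, we therefore have

$$P(\Theta_d\ge\theta+o(1))\le\varphi(\theta)\le P(\Theta_{d'}\ge\theta-o(1)).$$

The bound (15) also holds for $\Theta_d$ and $\Theta_{d'}$. Integrating against Eq. (17) gives

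$$(1-o(1))Ee^{\gamma\Theta_d}-O(1)\le\frac{P^{(r)}_{N,d}}{P_{N,d}}\le(1+o(1))Ee^{\gamma\Theta_{d'}}+O(1).$$

It remains to evaluate these expectations. If $Q(h)=x/M$, the Gaussian tail formula shows that $e^{h^2/2}\sqrt{\pi\ln M}/M$ tends to $1/x$ as $M\to\infty$. The same quantity is at most $Cx^{-1}(1+\ln_+x)^{1/2}$ for $0<x\le M$.

Among $M$ half-normals, the $r$ smallest values $x_1<\dots<x_r$ of $MQ(h)$ have a joint density which tends to $e^{-x_r}$ and is at most $e^{-x_r/2}$. Since $\lim\gamma<1$, dominated convergence gives

$$Ee^{\gamma\Theta_M}\sim\Big(\frac M{\sqrt{\pi\ln M}}\Big)^{\gamma r}\int_{0<x_1<\dots<x_r}e^{-x_r}\prod_{i=1}^rx_i^{-\gamma}\,dx .$$

The integral equals $\Gamma(r\rho^2)/((r-1)!\,\rho^{2r-2})$, which is the constant in Eq. (3).

**Part (b), upper bound.** In Eq. (14), use $\varphi\le1$ for $\theta\le T$ and Lemma 5(b) for $\theta>T$. This gives
$$P^{(r)}_{N,d}\le P_{N,d}\,e^{(\gamma+1-\nu+o(1))T}.$$
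Let $\nu$ approach $1$. Markov's inequality transfers the bound from the expectation to the count.

**Part (b), lower bound.** Fix a small $\eta>0$. Put $t_0=(1-2\eta)T$ and $k=\lfloor2\rho^2t_0\rfloor$. Let $I$ consist of $k$ new indices, and let $V(y)$ be the probability, given $X$ and $Z$, that $I$ is unattainable for $y$. Theorem 1 and Eq. (4) give, for almost every $Z$,

$$\sum_yV(y)=2^N-C_{N,n-k}=C_{N,d+k}=C_{N,d}\,\rho^{-k}e^{o(T)} .\tag{18}$$

We show that most of this sum comes from dichotomies separable with $r$ errors, each contributing very little.

Suppose $\eta T\le\theta\le\theta^*$, and put $\varepsilon=(\theta/N)^{1/12}$. Given $X$ and $Z$, the variable $2H_I$ is $\chi^2_k$. Hence for every $\nu\in(0,1)$,

$$V(y)\le(1-\nu)^{-k/2}e^{-\nu(1-\varepsilon)\theta}+V'(y).\tag{19}$$

Here $V'(y)$ is the conditional probability that $I$ is unattainable although $H_I\le(1-\varepsilon)\theta$. Theorem 3(b) gives $E[V'\mid\theta]\le Ce^{-\theta/\varepsilon}$.

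Each of the following contributions to Eq. (18) has expectation at most $C_{N,d}\,\rho^{-k}e^{-cT}$, where $c>0$ depends on $\eta$.

1. *Dichotomies with $\theta<\eta T$.* By Eq. (17), their expected number is at most $C_{N,d}e^{\eta T+o(T)}$. This suffices for small $\eta$.

2. *Dichotomies with $\theta>\theta^*$, and all the terms $V'(y)$.* Use Lemma 4 and Eq. (17).

3. *The first term of Eq. (19), where $|\theta-t_0|>\eta T$.* Take $\nu=\gamma-\zeta$ below $t_0$ and $\nu=\gamma+\zeta$ above it, with $\zeta>0$ small. Since
$$(1-\gamma\mp\zeta)^{-k/2}=\rho^{-k}\exp\{\pm\zeta t_0+O(\zeta^2T)+O(1)\},$$
integration against Eq. (17) gives $C_{N,d}\,\rho^{-k}\exp\{-\zeta\eta T+O(\zeta^2T)+o(T)\}$.

4. *Dichotomies with $|\theta-t_0|\le\eta T$ that are not separable with $r$ errors.* Use Lemma 5(a) and Eq. (17).

By Markov's inequality, with probability tending to one these contributions make up less than half of the sum in Eq. (18). What remains consists of terms $V(y)-V'(y)$ for dichotomies that are separable with $r$ errors and have $|\theta-t_0|\le\eta T$. By Eq. (19) with $\nu=\gamma$, each such term is at most $\rho^{-k}e^{-\gamma(1-3\eta)T+o(T)}$. Therefore

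$$C^{(r)}_{N,d}\ge C_{N,d}\,e^{\gamma(1-3\eta)T-o(T)}$$

with probability tending to one. This also bounds the expectation from below. Let $\eta$ tend to zero. ∎

## V CAPACITY

*Definition.* The *capacity with $r$ errors*, $N_r(d)$, is the largest $N$ for which $P^{(r)}_{N,d}\ge\frac12$.

The probability is nonincreasing in $N$, and $N_0(d)=2d$.

*Theorem 5.* For independent standard Gaussian patterns and $1\le r=o(d)$,

$$N_r(d)=2d+(4+o(1))\,r\ln\frac dr .\tag{20}$$

*Proof:* Fix a small $\eta>0$ and put $k_\pm=\lfloor2(1\pm2\eta)T\rfloor$. We claim that, for $2d\le N\le2d+O(T)$,

$$P_{N,d+k_-}-o(N^{-1/2})\le P^{(r)}_{N,d}\le P_{N,d+k_+}+o(N^{-1/2}).\tag{21}$$

Let $I_\pm$ consist of $k_\pm$ new indices. By Theorem 1, $I_\pm$ is unattainable with probability $P_{N,d+k_\pm}$. It suffices to show that each of two events has probability $o(N^{-1/2})$:

- $\mathcal E_-$: the set $I_-$ is unattainable, while $\theta>0$ and the $r$ old indices of greatest height form an attainable set.
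- $\mathcal E_+$: the set $I_+$ is attainable, while $y$ is separable with $r$ errors.

Neither occurs when $\theta=0$, and Lemma 4 disposes of $\theta>\theta^*$. In the remaining range, $\gamma=o(1)$ and Eq. (8) give $f(\theta)\le CN^{-1/2}e^{o(\theta)}$.

For $\theta\le(1-\eta)T$, the event $\mathcal E_-$ has conditional probability $e^{-\omega(T)}$ by Lemma 5(a). For larger $\theta$, Theorem 3(b) and the upper tail of $\chi^2_{k_-}$ bound it by $Ce^{-c\theta}$.

For $\theta\le(1+\eta)T$, the event $\mathcal E_+$ has conditional probability at most $Ce^{-cT}$. This follows from Theorem 3(a) with $t=(1+\eta)T$ and the lower tail of $\chi^2_{k_+}$. For larger $\theta$, Lemma 5(b) with $\nu$ close to $1$ bounds it by $e^{-c\theta}$.

Integration bounds both probabilities by $CN^{-1/2}e^{-cT}$, which proves Eq. (21).

Equation (1) gives $P_{2D-1,D}\ge\frac12+cD^{-1/2}$ and $P_{2D+1,D}\le\frac12-cD^{-1/2}$. Hence, for large $d$,
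$$2(d+k_-)-1\le N_r(d)\le2(d+k_+).$$
Let $\eta$ tend to zero. ∎

The proof also identifies the patterns to give up. Form the signed matrix $Z$ and find $u_0$, which is a convex quadratic program. Discard the $r$ patterns of greatest height, and separate the rest by linear programming.

*Corollary.* Let $N=2d+\Delta$, where $\Delta/\sqrt d\to\infty$ and $\Delta=o(d)$. For a random dichotomy of Gaussian patterns, the least possible number of errors is

$$(1+o(1))\,\frac{\Delta}{4\ln(d/\Delta)}$$

with probability tending to one. The rule above achieves this number to within a factor $1+o(1)$.

*Proof:* Take $r$ nearest to $(1\pm\zeta)\Delta/(4\ln(d/\Delta))$, with $\zeta>0$ small and fixed. Then $4T=(1\pm\zeta+o(1))\Delta$. For small $\eta$, Eq. (1) and Chebyshev's inequality show that both sides of Eq. (21) tend to one for the plus sign and to zero for the minus sign. The lower bound in Eq. (21) was obtained by discarding the $r$ patterns of greatest height. ∎

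## VI GENERALIZATION

Let $y$ be a separable dichotomy. Following Cover, call a new pattern *ambiguous* if it can be given either label without destroying separability. Let $A(y)$ be the Gaussian measure of the set of ambiguous patterns.

Call a training pattern *extreme* if reversing its label leaves the dichotomy separable, and let $F(y)$ be the number of extreme patterns. These correspond to the facets of the solution cone.

By Theorem 1, the average of $A(y)$ over the separable dichotomies is $C_{N,d-1}/C_{N,d}$, which tends to $1/(\beta-1)$. To find its distribution, we apply Section III directly to the rows $y_ix_i$, with $n=d$ and $m=N-d$. In this section, therefore, $u_0$ is the maximum-margin separator of $y$, $\kappa$ is its margin, and $\theta=b\kappa d^2/(N-d)$.

*Theorem 6.* Let the patterns be independent standard Gaussian vectors, and let $N/d\to\beta\in(2,\infty)$.

(a) With probability tending to one, all but a vanishing fraction of the separable dichotomies have the following properties. The set of ambiguous patterns differs from the slab $\{x:|x\cdot u_0|\le\sqrt{2\theta}\}$ by a set of Gaussian measure $o(1)$, and

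$$A=\operatorname{erf}\sqrt\theta+o(1),\qquad F=d+(N-d)A+o(d).\tag{22}$$

(b) The empirical distribution of $\theta$ over the separable dichotomies converges in probability to the exponential law with rate $\beta(\beta-2)$. Consequently, for $0<a<1$, the fraction of separable dichotomies with $A\le a$ converges in probability to

$$1-\exp\{-\beta(\beta-2)(\operatorname{erf}^{-1}a)^2\}.\tag{23}$$

*Proof:* The number of separable dichotomies is almost surely constant. Choosing the patterns and then a uniform separable dichotomy therefore gives the same law as conditioning a standard Gaussian matrix on $K\ne\{0\}$.

By Eqs. (4) and (8), the conditional density of $\theta$ converges pointwise to $\ell e^{-\ell\theta}$, where $\ell=\beta(\beta-2)$. The limit is a probability density, so the convergence holds in total variation. We may thus confine $\theta$ to a compact subinterval of $(0,\infty)$ and use Theorem 3 with $t=\theta$.

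Almost surely, a new pattern is ambiguous exactly when its index is attainable, and a training pattern is extreme exactly when its index is attainable. Theorem 3 for one new index gives the assertion about the slab and the formula for $A$.

Now apply Theorem 3 to all old singletons. With probability tending to one, there are $d-o(d)$ support patterns and all are extreme. The other old heights are independent half-normals conditioned to exceed $\kappa=O(1/N)$. By the law of large numbers, the fraction of them that are extreme is $\operatorname{erf}\sqrt\theta+o(1)$. Markov's inequality converts these statements about a random dichotomy into (a).

For (b), fix $k\ge1$. Let $A_k(y)$ be the probability, given the patterns, that a set of $2k$ new indices is attainable. By Theorem 3,
$$A_k(y)-P(\chi^2_{2k}\le2\theta(y))$$
tends to zero in mean. By Theorem 1, the average of $A_k$ over the separable dichotomies is exactly $C_{N,d-2k}/C_{N,d}$. This tends to $(\beta-1)^{-2k}=(1+\ell)^{-k}$.

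The quantity $P(\chi^2_{2k}\le2\theta)$ is the probability that a Poisson variable of mean $\theta$ is at least $k$. So the Poisson mixture formed from the empirical distribution of $\theta$ converges in probability to a geometric law. Taking generating functions, the average of $e^{-x\theta(y)}$ converges in probability to $\ell/(\ell+x)$ for $0<x\le1$. The continuity theorem for Laplace transforms gives the exponential limit. Equation (23) then follows from Eq. (22). ∎

Thus a typical Gaussian pattern set at load $\beta$ has a positive fraction of separable dichotomies for which nearly every new pattern is ambiguous, and a positive fraction for which nearly none is. For almost every separable dichotomy, the margin found in training determines the probability of ambiguity to within $o(1)$.
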